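# The Exact Price of Sensitivity Screening in Tolerance-Based Fairness Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test calibrated at the tolerance boundary is conservative at every smaller disparity. Recent screening tests keep the rejection probability near the level $\alpha$ inside the tolerance region, but exceed $\alpha$ at its boundary. We find the optimal trade-off between these goals. Suppose the null rejection probability must stay within $\delta$ of $\alpha$. As $\delta\to0$, the largest possible power against a violation of $t$ standard errors is
$$\alpha+(1-\alpha)\,\Phi\Big(t-\tfrac2\pi\sqrt{2\log(1/\delta)}\Big)+o(1).$$
One explicit test attains this envelope for all $t$ and never exceeds level $\alpha$. Asymptotically it needs a fraction $4/\pi^2$ of the data required by existing screening tests. The result extends to unknown distributions with slightly more than two moments and to interchanged hypotheses. For narrow tolerance regions, $2/\pi$ is replaced by an explicit combination of elliptic integrals. Finally, for bounded metrics, a nontrivial audit with random sample size $N$ can reject with probability exactly $\alpha$ under every null law, with $\mathbb P(N>n)\le e^{-w(n)}$ for large $n$, if and only if $\sum_n\sqrt{w(n)}\,n^{-3/2}<\infty$.

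*AMS class:* 62G10 (Primary), 62F03, 62L10, 30C80 (Secondary)

*Short title:* The Price of Sensitivity Screening

## 1 Introduction

A fairness audit usually asks whether the disparity $\epsilon_G$ of a group $G$ is larger than an agreed tolerance $\epsilon_0>0$:
$$H_0:0\le\epsilon_G\le\epsilon_0\qquad\text{versus}\qquad H_1:\epsilon_G>\epsilon_0.\tag{1}$$
Tolerance tests have been built from optimal transport (Si et al., 2021), the bootstrap (Cherian and Candès, 2024) and empirical likelihood (Tang et al., 2026a). Kania et al. (2025) study minimax separation rates for tolerant nulls. These works constrain the null rejection probability only from above. Under boundary calibration, it tends to zero inside the tolerance region.

Tang, Xie and Zhu (2026b) propose a second objective, *sensitivity screening*, in which the rejection probability stays at $\alpha$ across the tolerance region. Their split empirical likelihood tests, SEL and ASEL, achieve this in the limit at each fixed interior point. The cost is an excess over $\alpha$ at the boundary. They compute this excess and the local power of their tests, and they leave screening with interchanged hypotheses as an open problem.

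A constant null rejection probability is the classical property of similarity. Analyticity of power functions often makes exact similarity useless (Lehmann, 1952; Andrews, 2012), and Perlman and Wu (1999) question the goal itself. Approximate versions have been pursued through numerical optimization (Moreira and Moreira, 2013) and randomized $p$-values (Dickhaus, 2013). To our knowledge, the quantitative question behind (1) has remained open even for a normal mean: how much power is compatible with a null rejection probability that is constant to within $\delta$?

Our answer has three parts. First, we find the asymptotic power envelope of all such tests, both for wide tolerance regions and for narrow ones. It also yields the maximin power of nearly similar-on-the-boundary tests for several independent groups, which is a sharp quantitative counterpart of Andrews' impossibility result. Second, we construct a distribution-free test that attains the envelope with level at most $\alpha$. It serves certification and screening together, and it solves the interchanged problem. Third, we determine exactly which tail bounds on a random sample size allow $\delta=0$.

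The proofs draw on classical analysis. The bound on power uses a quenching function in the manner of Carleman (1926); see Demanet and Townsend (2019) and Trefethen (2020) for related extrapolation bounds. The optimal test comes from a minimum-phase filter (Bode, 1945). The impossibility proof for random sample sizes adapts Beurling's quasi-analyticity argument (Koosis, 1988, Chapter VII), and the matching construction uses randomized telescoping (Rhee and Glynn, 2015).

Section 2 gives the setting, Section 3 states the results, and Section 4 discusses their limits. The Supplementary Material contains the interchanged problem (Section A) and all proofs (Section B).

**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_\gamma=\Phi^{-1}(1-\gamma)$, and $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>0\}$. The level $\alpha\in(0,1)$ is fixed, and
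$$W=\sqrt{2\log(1/\delta)},\qquad \tau=\frac{2W}{\pi},\qquad \Pi(t;c)=\alpha+(1-\alpha)\Phi(t-c).$$

## 2 Preliminaries

We condition on the number $n$ of audited members of $G$, and let $M_1,\dots,M_n$ be their performance metrics. Given a reference value $\theta_P$, the disparity is $\epsilon_G=\mathbb EM_i-\theta_P$. Put $D_i=M_i-\theta_P-\epsilon_0$. If $D_i$ has law $P$ and variance $\sigma^2$, the standardized violation is
$$t_n(P)=\sqrt n\,(\epsilon_G-\epsilon_0)/\sigma .$$
A test $\varphi$ maps the data to a rejection probability in $[0,1]$.

**Definition 1.** A test is *$\delta$-flat* on a family of laws if $|\mathbb E\varphi-\alpha|\le\delta$ throughout that family. It is a *$\delta$-screen* on the family if $\alpha-\delta\le\mathbb E\varphi\le\alpha$ throughout.

Our bounds on power apply to all $\delta$-flat tests, and our constructions are $\delta$-screens. The distribution-free results use the following conditions.

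**(C1)** The $D_i$ are independent and identically distributed, $\theta_P$ is known, and $\epsilon_0$ is fixed.

**(C2)** For some $p\in(2,3]$, $B<\infty$ and $\sigma_0>0$, the law $P$ belongs to
$$\mathcal P=\{P:\mathbb E|D|^p\le B,\ \sigma\ge\sigma_0\}.$$

**(C3)** The precision $\delta=\delta_n$ satisfies $\delta\to0$ and $\log(1/\delta)=o(n)$.

We write $\mathcal P'$ for any class of the same form with fixed constants $B'<B$ and $\sigma_0'>\sigma_0$. The *normal experiment* consists of one observation $Z\sim N(t,1)$, with null hypothesis $t\le0$.

**Remark 1.** In the normal limit, SEL and ASEL become tests with $\varphi(Z)\ge\alpha$ once their ancillary component is averaged out. If such a test is $\delta$-flat, then $(\varphi-\alpha)/(1-\alpha)$ is a test of level $\delta/(1-\alpha)$. By the Neyman–Pearson lemma, the power of $\varphi$ at $t>0$ is at most
$$\Pi(t;z_{\delta/(1-\alpha)})=\Pi(t;W)+o(1).\tag{2}$$
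ASEL with gate level $\alpha_2=\delta/(1-\alpha)$ attains this bound (Tang et al., 2026b, Theorem 6). A better test must therefore fall below $\alpha$ for some values of $Z$.

## 3 Optimal sensitivity screening

Section 3.1 treats a fixed sample size and a small $\delta>0$. Section 3.2 allows a random sample size and requires $\delta=0$.

### 3.1 Screening with a fixed sample size

#### 3.1.1 The power envelope

Both the optimal test and the proof of its optimality come from the function
$$\psi(s)=\frac{s+(1+s^2)\arctan s}{\pi}-\frac{s^2}{2},\qquad s\in\mathbb H .\tag{3}$$
For $V\ge1$, let $\Lambda=V^{1/6}$. The ramp $g(x)=\min(1,\Lambda x_+)$ has Laplace transform $\hat g(s)=\Lambda(1-e^{-s/\Lambda})/s^2$. Define
$$f_V(x)=\frac1{2\pi i}\int_{-iV}^{iV}\exp\Big\{sx-\frac{s^2}2-V^2\psi(s/V)\Big\}\,\hat g(s)\,ds,\tag{4}$$
along any path in $\overline{\mathbb H}\setminus\{0\}$. This function is real by conjugate symmetry. Our test is
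$$\varphi_V(x)=\alpha-\frac\delta2+\frac{1-\alpha}{1+2V^{-1/6}}\,f_V(x).\tag{5}$$

**Theorem 1.** *Consider the normal experiment, and let $\delta\to0$.*

*(a) Uniformly over $t>0$ and over tests that are $\delta$-flat on the null,*
$$\mathbb E_t\varphi\le\Pi(t;\tau)+o(1).$$

*(b) For small $\delta$, $\varphi_W$ takes values in $[0,1]$ and is a $\delta$-screen on the null. Moreover,*
$$\sup_t|\mathbb E_t\varphi_W-\Pi(t;\tau)|\to0 .$$

Thus $\varphi_W$ is asymptotically uniformly most powerful among $\delta$-flat tests. Its power curve is that of a gate placed at $2W/\pi$. Such a gate alone would exceed $\alpha$ at the boundary by $\delta^{4/\pi^2+o(1)}$. The function $f_W$ adds a small oscillation to the gate, and this cancels the excess at all null points at once.

In the other direction, fix the power curve of ASEL with a small gate level $\alpha_2$. ASEL exceeds $\alpha$ by $(1-\alpha)\alpha_2$. Theorem 1 gives the same curve, up to $o(1)$, with no excess and with flatness $\alpha_2^{\pi^2/4+o(1)}$. The exponent $\pi^2/4$ cannot be improved.

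#### 3.1.2 Distribution-free screening

A cancellation of order $\delta$ can be far finer than the error of the normal approximation, so it need not survive outside the normal model. We show that it does. Put
$$r=n/W^2,\qquad \rho=r^{-(p-2)/(16p)},\qquad m=\lceil nr^{-1/4}\rceil ,$$
and let $\bar D_i$ be $D_i$ clipped to $[-r^{1/p},r^{1/p}]$. We estimate the variance from $m$ paired differences and standardize the remaining observations:
$$\hat\sigma^2=\frac1m\sum_{i=1}^m\min\Big\{\frac{(D_{2i}-D_{2i-1})^2}{2},\,r^{1/4}\Big\},\qquad Z_n=\frac{\sum_{i>2m}\bar D_i}{\hat\sigma\sqrt{n-2m}} .$$
Set $Z_n=0$ if $\hat\sigma=0$. The test is $\varphi_n^*=\varphi_V(Z_n)$ with $V=(1+\rho/2)W$.

**Theorem 2.** *Assume (C1)–(C3).*

*(a) Let $\varphi_n$ be $\delta$-flat on the laws in $\mathcal P$ with $0\le\epsilon_G\le\epsilon_0$. Uniformly over $P\in\mathcal P'$ with $\epsilon_G>\epsilon_0$,*
$$\mathbb E_P\varphi_n\le\Pi\big(t_n(P);(1-\rho)\tau\big)+o(1).$$

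*(b) For large $n$, $\varphi_n^*$ is a $\delta$-screen on all laws in $\mathcal P$ with $\epsilon_G\le\epsilon_0$. Uniformly over $P\in\mathcal P$,*
$$\mathbb E_P\varphi_n^*\ge\Pi\big(t_n(P);(1+\rho)\tau\big)-o(1).$$

If $\log(1/\delta)=n^{o(1)}$, as for any polynomial precision, then $\rho\tau\to0$. Both bounds become $\Pi(t_n(P);\tau)+o(1)$, so $\varphi_n^*$ is asymptotically uniformly most powerful in the nonparametric model.

Throughout the range (C3), the sample size needed to detect a small excess $\Delta=\epsilon_G-\epsilon_0$ with any fixed power in $(\alpha,1)$ is
$$n\sim\frac{8}{\pi^2}\,\frac{\sigma^2\log(1/\delta)}{\Delta^2}.$$
For the tests in Remark 1 the constant is at least $2$. Part (a) also shows that a test whose null rejection probability converges to $\alpha$ uniformly has limiting power at most $\alpha$ against violations of order $n^{-1/2}$.

#### 3.1.3 Narrow tolerance regions and several groups

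Under (C3) the tolerance region is much wider than $W$ standard errors. When its width is comparable to $W$, both endpoints matter. For $0<k<1$, let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $k$, and let $\mathsf K',\mathsf E'$ be those of modulus $\sqrt{1-k^2}$. Set
$$a_k=\frac2\pi(\mathsf K-\mathsf E),\qquad b_k=\frac2\pi k\mathsf K,\qquad c_k=\sqrt{kb_k\mathsf K'-a_k\mathsf E'} .$$
In the next theorem, $t$ is measured from the centre of the tolerance region.

**Theorem 3.** *Fix $k\in(0,1)$, let $Z\sim N(t,1)$, and take the null hypothesis $|t|\le Wa_k/c_k$. As $\delta\to0$, every $\delta$-flat test satisfies*
$$\mathbb E_t\varphi\le\Pi\big(|t|;Wb_k/c_k\big)+o(1)$$
*uniformly in $t$. A single $\delta$-screen attains this bound for all $t$, up to a uniform $o(1)$.*

The ratio $a_k/c_k$ is continuous and tends to $0$ and $\infty$ at the two ends of $(0,1)$. Hence every ratio of width to $W$ is covered. As $k\to1$, the normalized gap $(b_k-a_k)/c_k$ tends to $2/\pi$.

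With several groups, the price $\tau$ is paid even if flatness is required only on the boundary of the null.

**Corollary 1.** *Let $Z_j\sim N(t_j,1)$, $j=1,\dots,J$, be independent, with $J\ge2$ fixed and null hypothesis $\max_jt_j\le0$. Among tests that are $\delta$-flat on $\{\max_jt_j=0\}$,*
$$\sup_\varphi\ \inf_{\max_jt_j\ge t}\mathbb E\varphi=\Pi(t;\tau)+o(1),$$
*uniformly in $t>0$ as $\delta\to0$. This value is attained by a test that is a $\delta$-screen on the whole null.*

Andrews (2012) shows that exact similarity on the boundary leaves trivial power at alternatives arbitrarily far from the null. Corollary 1 shows how far this failure extends under approximate similarity.

### 3.2 Exact screening with a random sample size

A *sequential audit* consists of an almost surely finite stopping time $N$ and a decision based on the first $N$ observations. Both may be randomized. We call the audit *exact* if it rejects with probability exactly $\alpha$ under every null law in the model. The envelope of Theorem 2 also governs exact audits, with $\delta$ now the chance of overrunning the planned sample.

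**Corollary 2.** *Assume (C1)–(C3). Every exact audit with $\sup_{\mathcal P}\mathbb P(N>n)\le\delta$ obeys the bound in Theorem 2(a). For large $n$, some such audit attains the bound in Theorem 2(b).*

It remains to ask how light the tail of $N$ can be. For coin tosses, exponential tails force an analytic power function (Nacu and Peres, 2005), while polynomial tails correspond to Hölder smoothness (Holtz et al., 2011). The next theorem locates the threshold for exact screening between these regimes.

**Theorem 4.** *Let the model consist of all laws of $M$ on $[0,1]$, with $\theta_P\ge0$ and $\theta_P+\epsilon_0<1$. Let $w(n)\ge0$ be nondecreasing, and consider audits such that*
$$\sup_P\mathbb P(N>n)\le e^{-w(n)}\quad\text{for all large }n.\tag{6}$$

*(a) If $\sum_n\sqrt{w(n)}\,n^{-3/2}=\infty$, every exact audit satisfying (6) rejects with probability $\alpha$ under every law.*

*(b) If the series converges, then for any $\Delta,\beta>0$ there is an audit satisfying (6) whose rejection probability is*

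- *exactly $\alpha$ when $\epsilon_G\le\epsilon_0$;*
- *at least $\alpha$ under every law;*
- *at least $1-\beta$ when $\epsilon_G\ge\epsilon_0+\Delta$.*

*Its sample size can be drawn before any data are seen.*

Exact screening is therefore possible with tails $\exp\{-n/(\log n)^{\gamma}\}$ precisely when $\gamma>2$.

## 4 Conclusion

Screening does not require an inflated level. It does require giving up power in a zone beyond the tolerance boundary. For a wide tolerance region and precision $\delta$, this zone extends $(2/\pi)\sqrt{2\log(1/\delta)}$ standard errors. A random sample size with nearly exponential tails allows the null rejection probability to equal $\alpha$ exactly.

Two limitations remain. First, Theorems 1–3 are asymptotic in $\delta$, and our error bounds decay slowly. The randomized test (5) was chosen to make the proof transparent, and we make no claim about its performance at moderate $\delta$. There, the best power at a given alternative is the value of a linear program in $\varphi$. Second, we assume a known reference value. The envelope with an estimated reference is left for future work.

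# Supplementary Material

## A Extension to interchanged hypotheses

An auditor seeking evidence of compliance tests
$$H_0:\epsilon_G\ge\epsilon_0\qquad\text{versus}\qquad H_1:0\le\epsilon_G<\epsilon_0 .$$
The class $\mathcal P$ is invariant under $D\mapsto-D$. Theorem 2(b) gives a screen on a whole half-line, and Theorem 2(a) needs flatness only on an interval next to the boundary. Both parts therefore apply to the data $-D_i$, with $-t_n(P)$ in place of $t_n(P)$.

Hence $\varphi_n^*(-D_1,\dots,-D_n)$ is a $\delta$-screen for the interchanged problem, and it is optimal in the sense of Theorem 2. Replacing $M$ by $1-M$ transfers the proof of Theorem 4 in the same way.

## B Technical proofs

### B.1 Related lemmas

Besides the Berry–Esseen theorem and elementary complex analysis, we use four known results.

- **Extended maximum principle** (Ransford, 1995, Section 3.6). Consider a plane domain whose complement contains a segment. A subharmonic function that is bounded above, with upper limit at most $0$ at all but finitely many boundary points, is nonpositive.
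- **Representation of limiting power** (van der Vaart, 1998, Theorem 15.1). If experiments converge to $\{N(u,1):u\in\mathbb R\}$, every pointwise limit of power functions is the power function of a test in that limit.
- **Hoeffding's inequality** (Hoeffding, 1963, Theorems 1 and 4). The mean of $n$ draws from a population in $[0,1]$, with or without replacement, exceeds its expectation by $x$ with probability at most $e^{-2nx^2}$. The same bound holds for the lower tail.
- **Bernoulli factory** (Keane and O'Brien, 1994). For every continuous $F:[0,1]\to(0,1)$, an almost surely terminating algorithm turns independent Bernoulli$(x)$ variables, with $x\in(0,1)$ unknown, into one Bernoulli$(F(x))$ variable.

Below, $C$ denotes a constant that may change from line to line. Let $\zeta=\psi'$.

**Lemma 1.** *The function $\psi$ extends continuously to $\overline{\mathbb H}$, and $\zeta$ extends continuously to $\overline{\mathbb H}\setminus\{\pm i\}$.*

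*(i) We have $\operatorname{Re}\psi(iv)=\min(v^2,1)/2$, and*
$$\Big|\psi(s)+\frac{s^2}2-\frac{2s}\pi\Big|\le\frac{|s|^3}\pi\quad(|s|\le1),\qquad \Big|\psi(s)-\frac12\Big|\le\frac1{\pi|s|}\quad(|s|\ge1).$$

*(ii) We have $\operatorname{Im}\zeta(iv)=-v$ for $|v|<1$, while $\zeta(iv)$ is real and negative for $|v|>1$. Near $0$, $\zeta(s)=2/\pi-s+O(|s|^2)$.*

*(iii) The functions $\operatorname{Im}\zeta$ and $\operatorname{Re}(\psi-s\zeta)$ are bounded on $\mathbb H$. There is $C_0\ge2$ such that $|\zeta(s)|\le C_0\log(1/\eta)$ whenever $\eta\le1/4$ and $|s-i|,|s+i|\ge\eta$.*

*(iv) On $(0,\infty)$, $\zeta$ decreases from $2/\pi$ to $0$. With $d(s)=2/\pi-\zeta(s)$, we have $\min(s,1)\le2d(s)$ and $s\zeta(s)-\psi(s)\le-d(s)^2/2$.*

**Proof.** On $\mathbb H$ we have $\arctan s+\arctan(1/s)=\pi/2$. Put $\gamma_j=(-1)^j\{(2j+1)^{-1}-(2j+3)^{-1}\}$, so that $\sum_{j\ge0}|\gamma_j|=1$. The arctangent series gives
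$$\psi(s)=\frac{2s}\pi-\frac{s^2}2+\frac1\pi\sum_{j\ge0}\gamma_js^{2j+3}\quad(|s|\le1),$$
$$\psi(s)=\frac12-\frac1\pi\sum_{j\ge0}\gamma_js^{-2j-1}\quad(|s|\ge1).$$
Odd powers of an imaginary number are imaginary, so (i) follows. Differentiating (3) yields
$$\zeta(s)=\frac2\pi(1+s\arctan s)-s=\frac2\pi\Big(1-s\arctan\frac1s\Big)=\frac2\pi\int_0^1\frac{v^2\,dv}{s^2+v^2},$$
which gives (ii).

Near $\pm i$ we have $\zeta(s)=\pi^{-1}\log(s\mp i)+O(1)$ and $s\zeta(s)=\pm i\pi^{-1}\log(s\mp i)+O(1)$. At infinity, $\zeta(s)=O(|s|^{-2})$. This gives (iii).

The integral formula shows that $\zeta$ decreases on $(0,\infty)$. Since $d(s)=(2/\pi)s\arctan(1/s)$, we have $\min(s,1)/2\le d(s)\le s$. Hence
$$s\zeta(s)-\psi(s)=-\int_0^sv\,d'(v)\,dv\le-d(s)^2/2 .\qquad\square$$

The next lemma gives the two properties needed of $f_V$.

**Lemma 2.** *Let $V\ge1$.*

*(i) $\sup_x|f_V(x)-g(x-2V/\pi)|\le2V^{-1/6}$.*

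*(ii) Let $R\ge1$. Suppose $Z$ has an entire moment generating function with $|\mathbb Ee^{sZ-s^2/2}|\le e^b$ for $s\in\overline{\mathbb H}$, $|s|\le RV$. Then*
$$|\mathbb Ef_V(Z)|\le2V^{-5/6}\exp\Big\{b-\frac{V^2}2+\frac{V^2}{\pi R}\Big\}.$$

**Proof.** On $\overline{\mathbb H}$ we have $|\hat g(s)|\le2\Lambda/|s|^2$.

(i) By Laplace inversion,
$$g(x-2V/\pi)=\frac1{2\pi i}\int e^{s(x-2V/\pi)}\hat g(s)\,ds,$$
along the imaginary axis indented to the right of $0$. Take the part of this path between $-iV$ and $iV$ in (4), and subtract. The pole at $0$ cancels, so the indentation can be removed.

At $s=i\omega$ with $|\omega|\le V$, Lemma 1(i) shows that the two exponents are imaginary and differ by at most $|\omega|^3/V$. For $|\omega|>V$, only the inversion integral contributes. The difference is therefore at most
$$\frac1{2\pi}\int_{\mathbb R}\min\Big(2,\frac{|\omega|^3}V\Big)\frac{2\Lambda}{\omega^2}\,d\omega=\frac{6\Lambda}{\pi(2V)^{1/3}}\le2V^{-1/6}.$$

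(ii) In (4), go from $-iV$ down to $-iRV$, along the right semicircle to $iRV$, and down to $iV$. By Lemma 1(i), on this path
$$\operatorname{Re}\{V^2\psi(s/V)\}\ge \frac{V^2}2-\frac{V^2}{\pi R}.$$
Also $(2\pi)^{-1}\int|\hat g|\,|ds|\le2\Lambda/V$. Taking the expectation inside the integral proves the claim. $\square$

The last lemma of this subsection gives the upper bound on power.

**Lemma 3.** *Let $W\to\infty$ and $\eta\to0$ along a sequence, and put $A=C_0\log(1/\eta)$. Consider experiments with a real parameter $|u|\le AW$ which, recentred at $u=\tau$, converge to $\{N(u,1)\}$. Let $\alpha+q(u)$ be the power function of a test. Suppose that $q$ extends to an entire function with*
$$|q(z)|\le e^{(\operatorname{Im}z)^2/2}\quad(|z|\le AW),\qquad |q(u)|\le e^{-W^2/2}\quad(-AW\le u\le0).\tag{B.1}$$
*Then, uniformly in $0<u\le AW$,*
$$q(u)\le(1-\alpha)\,\Phi\big(u-(1-\sqrt\eta)\tau\big)+o(1).$$

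**Proof.** *Step 1: a maximum principle.* Put $\Psi(s)=W^2\psi(s/W)$, $z(s)=\Psi'(s)$ and
$$H(s)=q(z(s))\exp\{\Psi(s)-sz(s)\}.$$
Work on $\mathbb H$ with the two half-discs $|s\mp iW|\le\eta W$ removed. By Lemma 1(iii), $|z(s)|\le AW$ and $\log|H|\le CW^2$ there.

Consider a boundary point $s=i\omega$.

- If $|\omega|<W$, then $\operatorname{Im}z=-\omega$ and $\operatorname{Re}(\Psi-sz)=-\omega^2/2$.
- If $|\omega|>W$, then $z\in[-AW,0]$ and $\operatorname{Re}(\Psi-sz)=W^2/2$.

In both cases (B.1) gives $|H(s)|\le1$.

Let $\vartheta(s)$ be the sum of the angles subtended at $s$ by the diameters of the two half-discs. It is the integral of $\operatorname{Re}s/|s-i\omega|^2$ over those diameters. This function is positive, bounded and harmonic, and it is at least $\pi/2$ on the two arcs. The extended maximum principle gives $\log|H|\le CW^2\vartheta$. Consequently
$$\log|H(s)|\le C\eta W\min(\operatorname{Re}s,W)\qquad\text{if $s>0$ is real or }|s|\le W/2 .\tag{B.2}$$

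Now take any sequence of points $u\in(0,AW]$, and put $d=\tau-u$. We may argue along subsequences. If $\sqrt\eta\,\tau-d\to\infty$, the claim follows from $q\le1-\alpha$. Otherwise we may assume $\sqrt\eta\,\tau\le d+O(1)$, and that $d$ tends to $+\infty$ or to a finite limit.

*Step 2: $d\to\infty$.* Here $\eta W=o(d)$. Choose the real $s>0$ with $z(s)=u$. Lemma 1(iv) and (B.2) give
$$\log|q(u)|\le-d^2/2+C\eta Wd\to-\infty .$$

*Step 3: $d$ converges.* Here $\eta W\to0$. By (B.1) and Montel's theorem, $q(\tau+\cdot)$ converges locally uniformly along a subsequence. By the representation of limiting power, the limit has the form
$$q_\infty(z)=\int f(x)\phi(x-z)\,dx,\qquad-\alpha\le f\le1-\alpha .$$
For fixed $s\in\mathbb H$, Lemma 1 gives $z(s)=\tau-s+o(1)$ and $\Psi(s)-sz(s)=s^2/2+o(1)$. So (B.2) yields
$$\Big|\int f(x)\phi(x)e^{-sx}\,dx\Big|=\big|q_\infty(-s)e^{s^2/2}\big|\le1,\qquad s\in\mathbb H .$$

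The integral over $x>0$ is bounded on $\mathbb H$. Hence the integral over $x<0$ is bounded on $\mathbb H$ too. It is also entire and bounded on the left half-plane, so it is constant by Liouville's theorem. It tends to $0$ as $s\to-\infty$, so it vanishes identically. By uniqueness of Fourier transforms, $f=0$ almost everywhere on $(-\infty,0)$. Therefore $q_\infty(x)\le(1-\alpha)\Phi(x)$ for all real $x$, which proves the claim. $\square$

### B.2 Derivation of the extremal function for a narrow tolerance region

Fix $k$, and write $a,b,c$ for $a_k,b_k,c_k$. Let $\Omega$ be the plane without the *inner cut* $i[-k,k]$ and the *outer cuts* $\pm i[1,\infty)$. Call the segments $\pm i(k,1)$ the *gaps*.

The function $S(s)=s\sqrt{1+k^2/s^2}\,\sqrt{1+s^2}$, with principal roots, is odd and analytic on $\Omega$. It is real on the cuts and imaginary on the gaps, and $S^2=(s^2+k^2)(s^2+1)$. Define
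$$\zeta_k(s)=\frac2\pi S(s)\int_0^k\frac{v^2\,dv}{(s^2+v^2)\sqrt{(k^2-v^2)(1-v^2)}},\qquad s\in\Omega,\tag{B.3}$$
and $\psi_k(s)=\int_0^s\zeta_k$ on $\mathbb H$. Boundary values below are taken from $\mathbb H$.

**Lemma 4.** *The function $\zeta_k$ is odd, bounded, and continuous up to each side of the cuts.*

*(i) On the inner cut, $\operatorname{Im}\zeta_k(iv)=-v$ and $\operatorname{Re}\psi_k(iv)=v^2/2$. Near $0$ in $\overline{\mathbb H}$, $\zeta_k(s)=b-s+O(|s|^2)$.*

*(ii) On each gap, $\operatorname{Im}\psi_k$ is constant.*

*(iii) On the outer cuts, $0\le\zeta_k\le a$ and $\operatorname{Re}\psi_k=c^2/2>0$. At infinity in $\overline{\mathbb H}$, $\zeta_k(s)=a+O(|s|^{-2})$.*

*(iv) On $(0,\infty)$, $\zeta_k$ decreases strictly from $b$ to $a$.*

**Proof.** For $s\in\mathbb H$,
$$\frac2\pi\int_0^k\frac{dv}{(s^2+v^2)\sqrt{k^2-v^2}}=\frac1{s\sqrt{s^2+k^2}} .$$
With $y(x)=x/\sqrt{1-x}$, it follows that for $|s|<1$
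$$\zeta_k(s)=-s+S(s)\Theta(s),\qquad\Theta(s)=\frac2\pi\int_0^k\frac{y(v^2)-y(-s^2)}{v^2+s^2}\,\frac{dv}{\sqrt{k^2-v^2}} .\tag{B.4}$$
Here $\Theta$ is even and analytic in the unit disc, and real on both axes. The substitution $v=k\sin x$ gives $k\Theta(0)=b$. This proves (i) and continuity near the inner cut.

On the gaps $\zeta_k$ is imaginary, which gives (ii). For $0\le v\le k$, the ratio $S(s)/(s^2+v^2)$ lies in $[0,1]$ on the outer cuts, decreases strictly on $(0,\infty)$, and equals $1+O(|s|^{-2})$ at infinity in $\overline{\mathbb H}$. The same substitution in (B.3) now gives (iv), and all of (iii) except the value of the constant $\operatorname{Re}\psi_k$.

To find that constant, consider $s^2S(s)\{\zeta_k(s)/s\}'$. Both $S^2$ and $SS'$ are polynomials. So this expression is analytic for $|s|<1$ by (B.4), and for $|s|>k$ by (B.3). It is even, equals $-kb$ at $0$, and is asymptotic to $-as^2$. It therefore equals $-(as^2+kb)$. Integration by parts gives
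$$\psi_k(s)=\frac{s\zeta_k(s)}2+\frac12\int_0^s\frac{ax^2+kb}{S(x)}\,dx .$$
Since $\zeta_k(i)=0$, and only the gap contributes to the real part,
$$\operatorname{Re}\psi_k(i)=\frac12\int_k^1\frac{(kb-av^2)\,dv}{\sqrt{(v^2-k^2)(1-v^2)}}=\frac{kb\mathsf K'-a\mathsf E'}2 .$$
This number is also the limit of $\operatorname{Re}(\psi_k-s\zeta_k)$ at infinity. By (iv), that function increases from $0$ along $(0,\infty)$, so the number is positive. $\square$

### B.3 Proofs of the results in Section 3

**Proof of Theorem 1.** (a) The function $q(z)=\int(\varphi(x)-\alpha)\phi(x-z)\,dx$ is entire and satisfies (B.1) for every $A$. Apply Lemma 3 with $\eta=W^{-4}$. For $t>AW$ the bound is trivial.

(b) Lemma 2(i) shows that $0<\varphi_W<1$ for small $\delta$. It also gives $\mathbb E_tf_W(Z)=\Phi(t-\tau)+O(W^{-1/6})$ uniformly in $t$.

For $t\le0$ and $s\in\overline{\mathbb H}$, we have $|\mathbb E_te^{sZ-s^2/2}|=|e^{st}|\le1$. Letting $R\to\infty$ in Lemma 2(ii) gives
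$$|\mathbb E_tf_W(Z)|\le2W^{-5/6}\delta\qquad(t\le0).\tag{B.5}$$
For small $\delta$ this is at most $\delta/2$, so $\varphi_W$ is a $\delta$-screen. $\square$

**Proof of Theorem 2.** Put $T=r^{1/p}$ and $\nu=\rho^4=r^{-(p-2)/(4p)}$. Then $\nu\to0$, $\nu\ge r^{-1/12}$ and $WT/\sqrt n=\nu^2$. By (C2), uniformly on $\mathcal P$,
$$\sqrt n\,|\mathbb E\bar D-\mathbb ED|\le B\nu^2W,\qquad \operatorname{Var}\bar D=\sigma^2+O(\nu),\qquad \operatorname{Cov}(\bar D,D)=\sigma^2+O(\nu).\tag{B.6}$$

(a) Take any sequence of laws $P\in\mathcal P'$, and write $t=t_n(P)$. We may assume $0<t\le W$, since for $t>W$ the bound tends to $1$.

Let $\xi$ be the positive multiple of $\bar D-\mathbb E_P\bar D$ with variance $1-\nu$. By (B.6), $\mathbb E_P(\xi D)=\sigma+O(\nu)$. Define
$$u_1=\frac{\sqrt n\,\mathbb E_PD}{\mathbb E_P(\xi D)}=t+O(\nu W),\qquad dP_u=\Big\{1+\frac{(u-u_1)\xi}{\sqrt n}\Big\}dP .$$
Take $\eta=1/r$ and $A=C_0\log r$. For $|u|\le AW$ and large $n$,
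$$|(u-u_1)\xi|/\sqrt n\le CA\nu^2\le\nu .$$
Thus $P_u$ is a probability law in $\mathcal P$. Under $P_u$ the mean of $D$ is $u\,\mathbb E_P(\xi D)/\sqrt n=o(1)$. So $P_u$ satisfies $0\le\epsilon_G\le\epsilon_0$ when $-AW\le u\le0$.

The power function along this family is $\alpha+q(u)$, where $q$ is the polynomial
$$q(z)=\mathbb E_P\Big[(\varphi_n-\alpha)\prod_{i=1}^n\Big\{1+\frac{(z-u_1)\xi_i}{\sqrt n}\Big\}\Big].$$
For $x>0$ we have $|x+iy|\le x+y^2/(2x)$. Hence, for $|z|\le AW$, each factor in the product has expected modulus at most $1+(\operatorname{Im}z)^2/(2n)$. Together with flatness, this proves (B.1).

The likelihood ratio of $P_{\tau+u}^n$ to $P_\tau^n$ is $\prod_i(1+u\tilde\xi_i/\sqrt n)$, where $\tilde\xi=\xi\,dP/dP_\tau$. Under $P_\tau$, the variable $\tilde\xi$ has mean $0$, variance $1+o(1)$ and supremum norm $o(\sqrt n)$. The recentred experiments therefore converge to $\{N(u,1)\}$.

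Apply Lemma 3 at $u=u_1$, where $P_{u_1}=P$. Since $\nu+r^{-1/2}=o(\rho)$, part (a) follows.

(b) *Step 1: the variance estimate.* Clipping the squared differences causes a bias of order $r^{-(p-2)/8}\le\nu$. By Hoeffding's inequality,
$$\mathbb P(|\hat\sigma^2-\mathbb E\hat\sigma^2|>\nu)\le2\exp(-2m\nu^2r^{-1/2})\le2\exp(-2W^2r^{1/12})=o(\delta).$$
Since $|f_V|\le3$, this event contributes $o(\delta)$ to $\mathbb Ef_V(Z_n)$. From now on we condition on a value of the first $2m$ observations outside it. Then $\hat\sigma=\sigma+O(\nu)$. Also $m/n=O(\nu)$, so by (B.6), with $t=t_n(P)$,
$$\bar t:=\mathbb EZ_n=(1+O(\nu))\,t+O(\nu W),\qquad\operatorname{Var}Z_n=1+O(\nu).\tag{B.7}$$

*Step 2: flatness.* Let $X$ be centred with $|X|\le2T$. For complex $\lambda$ with $|\lambda|T$ small, Taylor expansion gives
$$\log\mathbb Ee^{\lambda X}=\tfrac12\lambda^2\,\mathbb EX^2\,\{1+O(|\lambda|T)\}.$$
Take $R=\nu^{-1/3}$. For $|s|\le RV$ we have $|s|T/\sqrt n=O(\nu)$, and hence
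$$\mathbb Ee^{sZ_n-s^2/2}=\exp\{s\bar t+O(\nu|s|^2)\}.$$
If $t\le0$, then $\bar t\le C\nu W$. So Lemma 2(ii) applies with $b=C\nu^{1/3}W^2$, and
$$|\mathbb Ef_V(Z_n)|\le2V^{-5/6}\exp\{-V^2/2+C\nu^{1/3}W^2\}.$$
This is $o(\delta)$, because $V^2\ge(1+\rho)W^2$ and $\nu^{1/3}=o(\rho)$. Hence $\varphi_n^*$ is a $\delta$-screen for large $n$.

*Step 3: power.* The Lyapunov ratio of $Z_n$ is $O(T/\sqrt n)=o(1)$. The Berry–Esseen theorem and Lemma 2(i) give
$$\mathbb Ef_V(Z_n)=\Phi\big(\bar t-(1+\rho/2)\tau\big)+o(1).$$
For $|t|\le3\tau$ and large $n$, (B.7) shows that the argument of $\Phi$ is at least $t-(1+\rho)\tau$. For $t>3\tau$ the argument tends to infinity uniformly. For $t<-3\tau$ the claimed bound is $\alpha-o(1)$, which follows from Step 2. $\square$

**Proof of Theorem 3.** *Upper bound.* Put $V=W/c$, $z(s)=V\zeta_k(s/V)$ and $\Psi(s)=V^2\psi_k(s/V)$. By Lemma 4(ii) and reflection across the gaps, $\operatorname{Re}\Psi$ extends to an even harmonic function on $V\Omega$. With $q$ as in the proof of Theorem 1, the function
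$$\log|q(z(s))|+\operatorname{Re}\{\Psi(s)-sz(s)\}$$
is subharmonic and bounded above on $V\Omega$.

On the inner cut, $|\operatorname{Im}z(i\omega)|=|\omega|$ and the second term equals $-\omega^2/2$. On the outer cuts, $z$ lies in the null interval and the second term equals $W^2/2$. So the function is nonpositive on both sides of every cut, and hence on all of $V\Omega$.

For fixed $s\in\mathbb H$, Lemma 4(i) gives $z(s)=bV-s+o(1)$ and $\Psi(s)-sz(s)=s^2/2+o(1)$. Step 3 of Lemma 3, with $bV$ in place of $\tau$, proves the bound when $t-bV$ stays bounded.

Suppose next that $t>aV$ and $bV-t\to\infty$. The real solution $s$ of $z(s)=t$ then tends to infinity. By Lemma 4(iv), $\Psi-sz$ increases on $(0,\infty)$, so its value at this solution tends to infinity. Hence $q(t)\to0$. The remaining values $t\ge0$ are trivial, and negative $t$ follow by symmetry.

*Construction.* Let $\Lambda=W^{1/6}$. Now choose $V=W/c+o(1)$ such that
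$$V\ge\frac Wc+\frac1{a\Lambda},\qquad V^2\operatorname{Im}\psi_k(ik)\in\pi\mathbb Z .$$
The second condition moves $V$ by at most $O(1/W)$. It makes $Q(s)=\exp\{-V^2\psi_k(s/V)\}$ real on the gaps. By Schwarz reflection, $Q$ extends to an even analytic function on $V\Omega$.

The odd function $\hat g_*(s)=\Lambda\sinh(s/\Lambda)/s^2$ is the Laplace transform of the ramp $g_*$ that rises from $0$ to $1$ on $[-1/\Lambda,1/\Lambda]$. Define
$$f(x)=\frac1{2\pi i}\oint e^{sx-s^2/2}\,Q(s)\,\hat g_*(s)\,ds,$$
integrating counterclockwise around the inner cut. Shrink the contour onto the cut, and substitute $s\mapsto-s$ on its left side. This gives $f(x)=F(x)+F(-x)$, where $F$ is the integral from $-ikV$ to $ikV$ through $\mathbb H$. By Lemma 4(i), the proof of Lemma 2(i) applies to $F$. Thus, uniformly in $x$,
$$f(x)=g_*(|x|-bV)+O(W^{-1/6}).$$

Next,
$$\mathbb E_tf(Z)=\frac1{2\pi i}\oint e^{st}Q(s)\hat g_*(s)\,ds .$$
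Expand the contour to a large circle together with both sides of the outer cuts. For null $t$ we have $|t|+1/\Lambda\le aV$. Lemma 4(iii) gives $|Q(s)|=O(e^{-aV|\operatorname{Re}s|})$ as $s\to\infty$, so the integrand is $O(|s|^{-2})$ on the circle. Only the outer cuts contribute in the limit, and
$$|\mathbb E_tf(Z)|\le(\Lambda/V)\,e^{-c^2V^2/2}\le\delta/2$$
for small $\delta$. For a large enough constant $C$, the required screen is
$$\alpha-\frac\delta2+\frac{1-\alpha}{1+CW^{-1/6}}\,f.\qquad\square$$

**Proof of Corollary 1.** The points $(u,0,\dots,0)$ with $u\le0$ lie on the boundary of the null. Averaging a test over $Z_2,\dots,Z_J\sim N(0,1)$ therefore gives a $\delta$-flat test in the normal experiment. Theorem 1(a) then bounds the power at $(t,0,\dots,0)$.

For attainment, let $F=1-\prod_j\{1-f_W(Z_j)\}$. By Lemma 2(i), $-\kappa\le F\le1+\kappa$, where $\kappa=(1+2W^{-1/6})^J-1\to0$. By (B.5) and independence, $\mathbb EF=o(\delta)$ uniformly on the null. At every parameter point,
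$$\mathbb EF=1-\prod_j\{1-\Phi(t_j-\tau)\}+o(1)\ge\Phi\big(\max_jt_j-\tau\big)-o(1).$$
Take the test $\alpha-\delta/2+(1-\alpha)F/(1+\kappa)$. $\square$

**Proof of Corollary 2.** Stop an exact audit at time $n$, and reject with probability $\alpha$ if it has not finished. This changes every rejection probability by at most $\delta$. The resulting test is $\delta$-flat, so Theorem 2(a) applies.

Conversely, construct $\varphi_n^*$ with precision $\delta'=(1-\alpha)\delta/2$. This changes $(1+\rho)\tau$ by $o(1)$. Let $x=\mathbb E_P\varphi_n^*\in(0,1)$. With probability $1-\delta$, run $\varphi_n^*$ once. Otherwise, feed independent runs of $\varphi_n^*$ to a Bernoulli factory for
$$F(x)=\alpha+\frac{1-\delta}\delta\min\{(\alpha-x)_+,\delta'\}\in\Big[\alpha,\frac{1+\alpha}2\Big].$$
The audit rejects with probability $(1-\delta)x+\delta F(x)$. This is within $\delta$ of $x$, and it equals $\alpha$ whenever $\alpha-\delta'\le x\le\alpha$. $\square$

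**Proof of Theorem 4.** (a) Let $P$ be any law on $[0,1]$, and let $P_0$ be the point mass at $\theta_P+\epsilon_0/2$. Write $\alpha+q(x)$ for the rejection probability under $(1-x)P_0+xP$. Exactness gives $q=0$ on $[0,x_0]$, where $x_0=\epsilon_0/2$.

Let $q_n$ be the corresponding function for the audit stopped at time $n$, as in the previous proof. Then $|q-q_n|\le e^{-w(n)}$ for large $n$, and
$$q_n(x)=\sum_{l=0}^n\beta_l\binom nlx^l(1-x)^{n-l},\qquad|\beta_l|\le1 .$$
The series diverges, so $w(n)\to\infty$ and $q$ is continuous on $[0,1]$.

Fix $x_1\in(x_0,1)$, and put $r_0=\min(x_0,1-x_1)/2$. For $r_0\le\operatorname{Re}z\le1-r_0$,
$$|q_n(z)|\le(|z|+|1-z|)^n\le\exp\{n(\operatorname{Im}z)^2/r_0\}.\tag{B.8}$$
For $j\ge1$, let $n_j$ be the least $n\ge1$ with $w(n)\ge2^j$, and put $r_j=\min\{r_0,(r_02^j/n_j)^{1/2}\}$. We have
$$\sqrt{w(n)}\le2+\sum_{j:\,n_j\le n}2^{(j+1)/2}.$$
Multiplying by $n^{-3/2}$ and summing shows that $\sum_j(2^j/n_j)^{1/2}=\infty$. Hence $\sum_jr_j=\infty$.

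We claim that there is an absolute constant $\kappa\in(0,1)$ such that, for large $j$ and $x\in[x_0,x_1]$,
$$|q|\le e^{-2^j}\text{ on }[0,x]\quad\Longrightarrow\quad|q|\le e^{-2^{j-1}}\text{ on }[0,x+\kappa r_j].\tag{B.9}$$
Consider the disc $|z-x|<r_j$, slit along $[x-r_j,x]$. By (B.8), $|q_{n_j}|\le e^{2^j}$ on the disc. On the slit, $|q_{n_j}|\le2e^{-2^j}$.

The harmonic measure of the slit tends to $1$ at its tip. By scale invariance it is at least $7/8$ on $(x,x+\kappa r_j]$ for an absolute $\kappa$. On that segment the maximum principle gives $|q_{n_j}|\le2\exp(-\tfrac34\,2^j)$. Adding $|q-q_{n_j}|\le e^{-2^j}$ proves (B.9).

Fix a large $j_1$, and choose $j_2$ with $\kappa\sum_{j_1<j\le j_2}r_j>1$. Start from $x=x_0$, and apply (B.9) for $j=j_2,j_2-1,\dots$ until $x$ passes $x_1$. This gives $|q|\le e^{-2^{j_1}}$ on $[0,x_1]$. Since $j_1$ and $x_1$ are arbitrary, $q=0$ on $[0,1)$. By continuity $q(1)=0$, so the audit rejects with probability $\alpha$ under $P$.

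(b) *Step 1: a sequence of gates.* Put $\mu_0=\theta_P+\epsilon_0$ and
$$\lambda_j=w(2^{j+2})+j,\qquad\pi_j=e^{-\lambda_j},\qquad h_j=2\sqrt{\lambda_j/2^j}.$$
Monotonicity of $w$ and convergence of the series give $\sum_jh_j<\infty$. Let $y_j=\mu_0+\sum_{l\ge j}h_l$.

For a large integer $j_0$, divide the data stream into consecutive batches of sizes $2^j$, $j\ge j_0$. Let $A_j$ be the event that the mean of batch $j$ exceeds $y_j$. Let $I_j$ be the indicator of
$$A_{j_0}\cap\dots\cap A_j\cap A_{j+1}^c .$$
It depends on the first $N_j=2^{j_0}+\dots+2^{j+1}<2^{j+2}$ observations.

*Step 2: uniformly small corrections.* Let $U_j$ be the average of $I_j$ over all permutations of these $N_j$ observations. Then $\mathbb EU_j=\mathbb EI_j$.

If the pooled mean is at most $y_j-h_j/2$, then $A_j$ requires the mean of batch $j$ to exceed it by $h_j/2$. Otherwise, $A_{j+1}^c$ requires the mean of batch $j+1$ to fall below it by $h_j/2$. Hoeffding's inequality for sampling without replacement gives, for every data set,
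$$0\le U_j\le\exp(-2^jh_j^2/2)=\pi_j^2 .$$

*Step 3: the audit.* Put $\pi_*=1-\sum_{j\ge j_0}\pi_j$. Independently of the data, choose one of the following plans.

- With probability $\pi_*$, take $2^{j_0}$ observations and reject with probability $\alpha+(1-\alpha)\mathbf 1_{A_{j_0}}$.
- With probability $\pi_j$, for $j\ge j_0$, take $N_j$ observations and reject with probability $\alpha-(1-\alpha)\pi_*U_j/\pi_j$.

By Step 2, these are valid probabilities when $j_0$ is large. The overall rejection probability telescopes to
$$\alpha+(1-\alpha)\pi_*\Big\{\mathbb P(A_{j_0})-\sum_{j\ge j_0}\mathbb EI_j\Big\}=\alpha+(1-\alpha)\pi_*\,\mathbb P\Big(\bigcap_{j\ge j_0}A_j\Big)\ge\alpha .$$

If $\epsilon_G\le\epsilon_0$, then $\mathbb P(A_j)\le\exp(-2^{j+1}h_j^2)\to0$. The rejection probability is therefore exactly $\alpha$.

If $\epsilon_G\ge\epsilon_0+\Delta$ and $j_0$ is so large that $y_{j_0}\le\mu_0+\Delta/2$, then $\mathbb P(A_j^c)\le\exp(-2^{j-1}\Delta^2)$. So the power is at least $1-\beta$ for large $j_0$.

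Finally, for $n\ge2^{j_0}$,
$$\mathbb P(N>n)=\sum_{j\ge j_0:\,N_j>n}\pi_j\le e^{-w(n)}\sum_{j\ge j_0}e^{-j}\le e^{-w(n)},$$
which is (6). $\square$
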